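\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\textbf{Global convergence of gradient methods for\\ single-index deep equilibrium models}}
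\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep equilibrium model (DEQ) predicts by solving a fixed-point equation, and convergence guarantees for its training usually keep this equation contractive. For the single-index DEQ $y=\sigma(\theta_1^\top x+\theta_2y)$ with an increasing $L$-Lipschitz activation, Dandapanthula and Ramdas proved linear convergence from within distance $1/L-\abs{\xi_2}$ of the target $\xi$. We prove global versions of their theorem. Under mild regularity assumptions, gradient flow converges exponentially within the radius $1/L_\infty-\xi_2$, where $L_\infty$ is the slope of $\sigma$ at infinity. This radius is infinite for bounded activations and cannot be enlarged in general. The model may have several equilibria during training, and the forward solver may return any stable one. We show that uniqueness can be lost even with Gaussian data and zero initialization. For sigmoid, gradient descent with exact implicit differentiation converges linearly from every initialization, with a step size that does not depend on the initialization. For softplus with centered data, it converges wherever the model is defined. For hyperbolic tangent with spherically symmetric data and the usual solver, it converges from every contractive initialization. Finally, Jacobian-free backpropagation and all odd Neumann approximations converge from every initialization when the activation is bounded.
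\end{abstract}

\section{Introduction}

A deep equilibrium model \citep{bai2019} replaces a stack of layers by one equation $y=g_\theta(x,y)$. The forward pass solves the equation, and the backward pass differentiates the solution implicitly. When $g_\theta(x,\cdot)$ is a contraction, the solution is unique and its derivative is finite. Gradient descent does not enforce this property, so a convergence proof must either show that it persists or do without it.

The difficulty is already present for a single implicit neuron $y=\sigma(\theta_1^\top x+\theta_2y)$ trained on labels from a target $\xi=(\xi_1,\xi_2)$. \citet[Section 3.2]{dr2025} prove that gradient flow and small-step gradient descent recover $\xi$ at a linear rate if $\sigma$ is increasing, nonlinear and $L$-Lipschitz, the data is nondegenerate, and
\begin{equation}\label{eq:old}
\norm{\theta(0)-\xi}<1/L-\abs{\xi_2}.
\end{equation}
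Condition \eqref{eq:old} describes the largest ball around $\xi$ on which the model is contractive. It requires approximate knowledge of the target: for $\sigma=\tanh$, it excludes the zero initialization as soon as $\norm{\xi_1}\ge1$. The same authors observe convergence from far outside this ball in an experiment with the sigmoid. This leaves three questions.
\begin{enumerate}
\item[Q1:] Does training recover the target from an arbitrary initialization?
\item[Q2:] Can training destroy uniqueness of the equilibrium, and if so, does this prevent convergence?
\item[Q3:] Do the cheaper backward passes used in practice converge globally?
\end{enumerate}
We study these questions for the population squared loss with a realizable target and exact forward solves, as in \citet{dr2025}. Two facts drive the answers. First, the implicit gradient at \emph{any} stable equilibrium is aligned with $\theta-\xi$, provided that the \emph{target} is well-posed. Second, although the implicit gradient of one sample blows up where two equilibria merge, a change of variables shows that its average over the data stays bounded away from isolated parameter values.

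The rest of this section lists our contributions, related work and notation. Section~\ref{sec:background} defines training when the equilibrium is not unique. Section~\ref{sec:main} contains the results for exact implicit differentiation, and Section~\ref{sec:backward} treats approximate backward passes. All proofs are in Appendices~\ref{app:general} and~\ref{app:specific}.

\subsection{Contributions}

\begin{itemize}
\item We replace the radius in \eqref{eq:old} by $1/L_\infty-\xi_2$, where $L_\infty\le L$ is the slope of $\sigma$ at infinity (Theorem~\ref{thm:flow}). For bounded activations, gradient flow therefore converges exponentially from all of $\R^{d+1}$. The additional assumptions are an upper bound on the data density and a condition on $\sigma$ that holds whenever it is analytic.
\item We prove linear convergence of gradient descent whenever the flow avoids an explicit discrete set (Theorem~\ref{thm:gd}). This covers every initialization for sigmoid (Corollary~\ref{cor:sigmoid}), and every initialization with $\theta_2<1$ for hyperbolic tangent with spherically symmetric data (Corollary~\ref{cor:tanh}). A separate argument gives global convergence for softplus (Theorem~\ref{thm:softplus}).
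\item We show that training from zero can enter the region with several equilibria (Proposition~\ref{prop:cross}), so a global theorem cannot be proved by preserving contraction. We also show that the radius $1/L_\infty-\xi_2$ is sharp over the class of activations considered (Proposition~\ref{prop:sharp}).
\item For bounded activations, we prove global convergence of Jacobian-free backpropagation (JFB) and all odd Neumann approximations, without either additional assumption (Theorem~\ref{thm:neumann}). For JFB with the cross-entropy loss, the argument extends to vector states of any dimension (Theorem~\ref{thm:vector}).
\end{itemize}

\subsection{Related work}

\paragraph{Gradient flow for DEQs.} The closest work is \citet{dr2025}, which proves global convergence for linear DEQs and the local result above for nonlinear ones. We are not aware of an earlier improvement of \eqref{eq:old}. We use their secant identities and their identifiability argument, and reprove both in the form we need. \citet{kawaguchi2021} treats implicit models that are linear in the input. \citet{gao2022}, \citet{ling2023} and \citet{truong2025} treat overparameterized nonlinear models, under initializations that keep the equilibrium unique throughout training.

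\paragraph{Single neurons and output-error methods.} For an explicit neuron with a monotone activation, distance to the target is the potential in the analyses of GLM-tron \citep{kakade2011} and of gradient descent \citep{yehudai2020}. We use the same potential. The idea that a positivity condition on the true system alone can control a learner with feedback is classical in output-error identification of linear systems \citep{landau1976,johnson1984}. Lemma~\ref{lem:align} is a static, nonlinear instance of that idea.

\paragraph{Well-posedness and bifurcations.} \citet{winston2020} and \citet{sato2026} guarantee a unique equilibrium by restricting the architecture. We impose a monotonicity condition like that of \citet{winston2020}, but only on the target. Bifurcations are a known cause of exploding gradients and loss jumps in recurrent networks, including a single sigmoid unit \citep{doya1992,pascanu2013,eisenmann2023}. \citet{borisevich2026} certifies inference through folds, and gives conditional guarantees for a training procedure that activates additional channels. Our results concern ordinary implicit-gradient training of a fixed model.

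\paragraph{Approximate backpropagation.} Truncated Neumann series are studied by \citet{liao2018} and \citet{geng2021}, and JFB by \citet{fung2022}. \citet{silva2026} regularizes nearly singular directions of the backward solve. For single-index DEQs, \citet[Section 4.2]{dr2025} prove convergence of every fixed truncation under \eqref{eq:old}.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius norm, and $B(\xi,r)$ for the open ball. Our conventions are $1/0=\infty$, $B(\xi,\infty)=\R^{d+1}$ and $\dist(\theta,\emptyset)=\infty$. The closed convex hull is $\overline{\mathrm{co}}$, and $\N_0=\{0,1,2,\dots\}$.

\section{Background}\label{sec:background}

For $\theta=(\theta_1,\theta_2)\in\R^d\times\R$ and $x\in\R^d$, an \emph{equilibrium} is a solution $y$ of
\begin{equation}\label{eq:model}
y=\sigma(\theta_1^\top x+\theta_2y).
\end{equation}
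Our first assumption is that of \citet{dr2025}, with $\abs{\xi_2}<1/L$ relaxed to $\xi_2<1/L$.

\begin{assumption}\label{as:basic}
\leavevmode
\begin{enumerate}
\item The input $X$ has $\E\norm{X}^2<\infty$ and a positive density on some open ball.
\item The activation is $C^1$, satisfies $0<\sigma'\le L$, and is affine on no open interval.
\item The target has $\mu\coloneqq1/L-\xi_2>0$, and $\xi_1\ne0$ or $\sigma(0)\ne0$.
\end{enumerate}
\end{assumption}

The equilibrium is unique when $\theta_2<1/L$, which defines the target function $y_\xi$. Equilibria exist on a set that is often much larger. Put
\[
L_\infty\coloneqq\limsup_{\abs{z}\to\infty}\frac{\sigma(z)}{z}\in[0,L],
\qquad
\mc D\coloneqq\{\theta:\theta_2<1/L_\infty\}.
\]
If $\sigma$ is bounded, then $\mc D=\R^{d+1}$. A \emph{solver} assigns an equilibrium $y_\theta(x)$ to each $\theta\in\mc D$ and $x\in\R^d$, measurably in $x$. No continuity is required. We write
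\[
\omega_\theta(x)=\theta_1^\top x+\theta_2y_\theta(x),\qquad
z_\theta(x)=\begin{pmatrix}x\\y_\theta(x)\end{pmatrix},\qquad
R(\theta)=\E[(y_\theta(X)-y_\xi(X))^2].
\]
The solver is \emph{stable} if $\theta_2\sigma'(\omega_\theta(x))\le1$ for all $\theta$ and $x$. Returning the least equilibrium is stable. For $\theta_2\ge1/L$, fixed-point iteration also returns a stable equilibrium unless it starts at an unstable one (Lemma~\ref{lem:equilibria}).

Differentiating the loss of each sample implicitly and averaging gives
\begin{equation}\label{eq:G}
G(\theta)=2\,\E\bigl[a_\theta(X)\,(y_\theta(X)-y_\xi(X))\,z_\theta(X)\bigr],
\qquad
a_\theta(x)=\frac{\sigma'(\omega_\theta(x))}{1-\theta_2\sigma'(\omega_\theta(x))}.
\end{equation}
By \emph{gradient descent} we mean the iteration $\theta(t+1)=\theta(t)-\eta\,G(\theta(t))$. On $\{\theta_2<1/L\}$, the field $G$ is continuous and equals $\nabla R$. Elsewhere it is still the update computed in DEQ training, but it need not be a gradient of $R$, because the solver can jump between branches.

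For a stable solver, $a_\theta(x)\in(0,\infty]$, and $G(\theta)$ is well-defined whenever
\[
\Lambda(\theta)\coloneqq\E\bigl[a_\theta(X)(1+\norm{X}^2)\bigr]
\]
is finite. The \emph{singular set} $\mc S$ consists of the points of $\mc D$ that have no neighborhood on which $\Lambda$ is bounded. On the open set $\mc D\setminus\mc S$, the field $G$ is locally bounded but may be discontinuous. We therefore read $\theta'=-G(\theta)$ in the standard sense of Krasovskii:
\begin{equation}\label{eq:flow}
\theta'(t)\in-\mc G(\theta(t))\ \text{ for almost every }t,
\qquad
\mc G(\theta)\coloneqq\bigcap_{\varepsilon>0}\overline{\mathrm{co}}\;G\bigl(B(\theta,\varepsilon)\cap(\mc D\setminus\mc S)\bigr).
\end{equation}
A \emph{gradient flow} is a continuous curve in $\mc D$ that lies in $\mc S$ at finitely many times at most, and is a locally Lipschitz solution of \eqref{eq:flow} away from those times. On $\{\theta_2<1/L\}$, this is the ordinary equation $\theta'=-\nabla R(\theta)$. Solutions need not be unique, and our bounds hold for all of them.

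\section{Gradient flow beyond the contractive region}\label{sec:main}

We use a second assumption only to control the singular set.

\begin{assumption}\label{as:reg}
\leavevmode
\begin{enumerate}
\item The input has a density $\pi(x)\le C_\pi(1+\norm{x})^{-(d+2+\nu)}$ for some $C_\pi,\nu>0$.
\item The equation $z\sigma'(z)=\sigma(z)$ has finitely many solutions in each bounded interval.
\end{enumerate}
\end{assumption}

The first part holds for nondegenerate Gaussians and for uniform distributions on bounded open sets. The second holds for every real-analytic $\sigma$ that is not linear. Under these assumptions, Lemma~\ref{lem:area} shows that
\[
\mc S\subseteq\mc T\coloneqq\bigl\{(0,\,1/\sigma'(z)):z\sigma'(z)=\sigma(z)\bigr\}.
\]
The set $\mc T$ has one point for each tangent line of $\sigma$ through the origin. It is empty for sigmoid and equals $\{(0,1)\}$ for hyperbolic tangent.

\subsection{Gradient flow}

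\begin{theorem}[Global convergence of gradient flow]\label{thm:flow}
Suppose Assumptions~\ref{as:basic} and~\ref{as:reg} hold and the solver is stable. For every
\[
\theta(0)\in B(\xi,\,1/L_\infty-\xi_2),
\]
there is a gradient flow defined for all $t\ge0$, and every gradient flow satisfies
\[
\norm{\theta(t)-\xi}^2\le e^{-2\lambda t}\,\norm{\theta(0)-\xi}^2.
\]
The rate $\lambda>0$ depends on the target, initialization, activation and data, but not on the solver. In particular, if $\sigma$ is bounded, the conclusion holds for every $\theta(0)\in\R^{d+1}$. Assumption~\ref{as:reg} is not needed when $\theta(0)\in B(\xi,1/L-\xi_2)$.
\end{theorem}

The proof (Appendix~\ref{app:mainproofs}) starts from the inequality
\begin{equation}\label{eq:key}
(y_\theta(x)-y_\xi(x))\,\inner{z_\theta(x),\theta-\xi}\ge\mu\,(y_\theta(x)-y_\xi(x))^2,
\end{equation}
which holds for every equilibrium and every $\theta_2$. Since $a_\theta>0$, the distance to the target decreases. To construct the flow, we bound $\Lambda$ by noting that $a_\theta$ is the derivative of $y$ with respect to $\theta_1^\top x$ along a branch of equilibria. Using $y$ as the variable of integration cancels the singularity. A compactness argument then continues the flow through the points of $\mc T$.

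Inequality \eqref{eq:key} also gives $R(\theta)\le\mu^{-2}\,\E[\norm{z_\theta(X)}^2]\,\norm{\theta-\xi}^2$. The risk therefore decays at the same exponential rate as the squared parameter error, here and in all results below.

\subsection{Gradient descent}

A discrete step taken close to a singular point can be arbitrarily long. Away from such points, gradient descent behaves like the flow.

\begin{theorem}[Convergence of gradient descent]\label{thm:gd}
In the setting of Theorem~\ref{thm:flow}, suppose that no gradient flow from $\theta(0)$ meets $\mc T$. This is automatic if $\norm{\theta(0)-\xi}<\dist(\xi,\mc T)$. There are $\lambda,\eta_0>0$ such that, for $0<\eta\le\eta_0$, gradient descent is well-defined and
\begin{equation}\label{eq:gdrate}
\norm{\theta(t)-\xi}^2\le(1-\eta\lambda)^t\,\norm{\theta(0)-\xi}^2,\qquad t\in\N_0.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:mainproofs}. Since $\mc T\subseteq\{\theta_2\ge1/L\}$, Theorems~\ref{thm:flow} and~\ref{thm:gd} contain the guarantees under \eqref{eq:old}, without Assumption~\ref{as:reg}. For the sigmoid, $\Lambda$ is bounded on the whole parameter space, so one step size serves all initializations.

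\begin{corollary}[Sigmoid]\label{cor:sigmoid}
Let $\sigma(z)=1/(1+e^{-z})$ and $\xi_2<4$. Suppose the data satisfies Assumptions~\ref{as:basic} and~\ref{as:reg} and the solver is stable. Let $\kappa$ be the constant in \eqref{eq:marginal}, which depends only on the data. For every $\theta(0)\in\R^{d+1}$ there is $\lambda>0$ such that \eqref{eq:gdrate} holds whenever
\[
0<\eta\le\frac{4-\xi_2}{2\,(1+\kappa+\E\norm{X}^2)}.
\]
\end{corollary}

For hyperbolic tangent, we can rule out a visit to $(0,1)$ in two common situations.

\begin{corollary}[Hyperbolic tangent]\label{cor:tanh}
Let $\sigma=\tanh$, $\xi_1\ne0$ and $\xi_2<1$. Suppose the data satisfies Assumptions~\ref{as:basic} and~\ref{as:reg} and the solver is stable. The conclusion of Theorem~\ref{thm:gd} holds in each of the following cases.
\begin{enumerate}
\item $\norm{\theta(0)-\xi}^2<\norm{\xi_1}^2+(1-\xi_2)^2$. If $\xi_2<1/2$, this includes a neighborhood of the origin, however large $\xi_1$ is.
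\item The data is spherically symmetric, $y_\theta(x)$ has the sign of $\theta_1^\top x$ whenever $\theta_1^\top x\ne0$, and either $\theta_2(0)<1$ or $\xi_1^\top\theta_1(0)>0$.
\end{enumerate}
\end{corollary}

The sign condition is automatic for $\theta_2\le1$. For $\theta_2>1$, it describes fixed-point iteration started at zero. The corollaries are proved in Appendices~\ref{app:sigmoid} and~\ref{app:tanh}.

\subsection{Softplus activations}

Softplus has $L_\infty=L=1$, so the ball in Theorem~\ref{thm:flow} is bounded. In this case, however, the risk diverges at the boundary of $\mc D$ and keeps training away from it.

\begin{theorem}[Global convergence for softplus]\label{thm:softplus}
Suppose Assumption~\ref{as:basic} holds, $\sigma(z)>Lz$ for all $z$, and $\P(u^\top X\ge0)>0$ for all $u\in\R^d$. Then the conclusions of Theorems~\ref{thm:flow} and~\ref{thm:gd} hold for every initialization with $\theta_2(0)<1/L$.
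\end{theorem}

The proof is in Appendix~\ref{app:softplus}. The condition on the data holds if $\E X=0$. For softplus, \eqref{eq:model} has no solution when $\theta_2\ge1$ and $\theta_1^\top x\ge0$, so the theorem covers every parameter at which the model is defined.

\subsection{Loss of uniqueness and sharpness of the radius}

One might hope that training from a well-posed initialization always remains well-posed, as it does for softplus. This is false for hyperbolic tangent, even when the target has no feedback.

\begin{proposition}[Training creates multiple equilibria]\label{prop:cross}
Let $d=1$, $\sigma=\tanh$, $X\sim\mc N(0,1)$, $\xi=(M,0)$ and $\theta(0)=0$, and let the solver be stable. If $M$ is large enough, every gradient flow on $[0,\infty)$ enters $\{\theta_2>1\}$ before converging to $\xi$. So does gradient descent with any sufficiently small step size. In this region, a set of inputs of positive probability has three equilibria.
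\end{proposition}

The proof (Appendix~\ref{app:cross}) compares the flow with the one for the target $\sgn(x)$, along which $\theta_2\ge\theta_1^2/4$. For some unbounded activations, training instead runs into parameters that have no stable equilibrium.

\begin{proposition}[The radius is sharp]\label{prop:sharp}
Let $d=1$ and $X\sim\mc N(0,1)$, and let $\sigma$ be the inverse of $y\mapsto y+\arsinh y$. For $\varepsilon>0$, let $\xi=(\varepsilon,0)$. Then Assumptions~\ref{as:basic} and~\ref{as:reg} hold and $1/L_\infty-\xi_2=1$. There is $\theta(0)\in\mc D\cap B(\xi,1+\varepsilon)$ from which gradient flow reaches the line $\theta_2=1$ in finite time, transversally and with $\theta_1>0$. For $\theta_2>1$ and $\theta_1\ne0$, a set of inputs of positive probability has no stable equilibrium.
\end{proposition}

Thus convergence from all of $\mc D$ requires a further condition on the activation, such as boundedness or the inequality in Theorem~\ref{thm:softplus}. The proof is in Appendix~\ref{app:sharp}.

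\section{Neumann approximations and Jacobian-free backpropagation}\label{sec:backward}

\subsection{Single-index models}

An approximate backward pass replaces the function $q\mapsto(1-q)^{-1}$ in \eqref{eq:G} by a continuous function $p$. The update becomes
\[
G_p(\theta)=2\,\E\Bigl[\sigma'(\omega_\theta(X))\;p\bigl(\theta_2\sigma'(\omega_\theta(X))\bigr)\,(y_\theta(X)-y_\xi(X))\,z_\theta(X)\Bigr].
\]
The $m$-term Neumann approximation uses $p_m(q)=\sum_{j=0}^{m-1}q^j$, and JFB is the case $m=1$.

\begin{theorem}[Global convergence with approximate backward passes]\label{thm:neumann}
Suppose Assumption~\ref{as:basic} holds, and take any solver, stable or not. Let $p:\R\to(0,\infty)$ be continuous; for example, $p=p_m$ with $m$ odd. For every $\theta(0)\in B(\xi,1/L_\infty-\xi_2)$, the conclusions of Theorems~\ref{thm:flow} and~\ref{thm:gd} hold with $G_p$ in place of $G$. For even $m$, they hold for $p_m$ if in addition $\norm{\theta(0)-\xi}<1/L+\xi_2$.
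\end{theorem}

The proof (Appendix~\ref{app:mainproofs}) uses the fact that these updates have no singular points. The theorem also applies to the capped inverse $p(q)=1/\max\{1-q,\tau\}$ for any $\tau>0$. With this safeguard, the restrictions on the initialization in Corollary~\ref{cor:tanh} disappear. For even truncations, \citet[Section 4.1]{dr2025} give a linear example that stalls as $\theta_2\to-1$. Our extra condition for even $m$ keeps $\theta_2$ above $-1/L$.

\subsection{Vector states}

Inequality \eqref{eq:key} extends to the model $y=\sigma(\Gamma_1x+\Gamma_2y)\in\R^k$, where $\sigma$ is bounded and acts coordinatewise. Brouwer's theorem provides an equilibrium for every $\Gamma=[\Gamma_1\ \Gamma_2]$ and $x$. For any measurable choice $y_\Gamma(x)$, put $z_\Gamma(x)=(x,y_\Gamma(x))\in\R^{d+k}$ and consider
\begin{equation}\label{eq:vector}
\Gamma(t+1)=\Gamma(t)-\eta\,\E\bigl[(y_{\Gamma(t)}(X)-y_\Xi(X))\,z_{\Gamma(t)}(X)^\top\bigr].
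\end{equation}
For the sigmoid, this is JFB applied to the coordinatewise cross-entropy loss. In general, it is the GLM-tron update with the state included among the features.

\begin{theorem}[Global convergence of JFB with vector states]\label{thm:vector}
Let $\sigma$ be bounded and $C^1$ with $0<\sigma'\le L$, and let $\E\norm{X}^2<\infty$. Suppose $\frac12(\Xi_2+\Xi_2^\top)\preceq(1/L-\mu)I_k$ for some $\mu>0$. Then the target equilibrium is unique. If also $\E[z_\Xi(X)z_\Xi(X)^\top]\succ0$, then for every $\Gamma(0)$ there is $\lambda>0$ such that \eqref{eq:vector} satisfies
\[
\norm{\Gamma(t)-\Xi}_F^2\le(1-\eta\lambda)^t\,\norm{\Gamma(0)-\Xi}_F^2
\qquad\text{whenever}\qquad
0<\eta\le\frac{\mu}{\E\norm{X}^2+k\norm{\sigma}_\infty^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:vector}.

\section{Conclusion}

Recovering a single-index DEQ requires a well-posed target, but the learner need not stay well-posed. For bounded activations, implicit-gradient flow converges from every initialization and may pass through parameters with several equilibria on the way. Three limitations remain. For hyperbolic tangent, we do not know whether unmodified gradient descent converges when a flow from the same initialization meets $(0,1)$. Our rate $\lambda$ is explicit but can be exponentially small in the initial distance for saturating activations. Finally, the vector-state result does not cover exact implicit differentiation.

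\appendix

\section{Proofs of the general convergence results}\label{app:general}

Assumption~\ref{as:basic} is in force throughout this appendix. In both appendices we write
\[
\theta=(w,b),\qquad e=\theta-\xi,\qquad r=y_\theta-y_\xi,\qquad \phi_b(\omega)=\omega-b\,\sigma(\omega).
\]
The equilibria at an input $x$ are the values $\sigma(\omega)$ with $\phi_b(\omega)=w^\top x$. Such an equilibrium is stable exactly when $\phi_b'(\omega)\ge0$.

\subsection{Equilibria and identifiability}

\begin{lemma}\label{lem:equilibria}
For every compact $K\subset\mc D$ there is $C>0$ such that
\begin{equation}\label{eq:coercive}
\sgn(\omega)\,\phi_b(\omega)\ge\abs{\omega}/C-C,\qquad (w,b)\in K,\ \omega\in\R.
\end{equation}
Consequently, equilibria exist for every $\theta\in\mc D$ and $x$, and all of them satisfy $\abs{\omega}+\abs{y}\le C'(1+\norm{x})$ for $\theta\in K$. The least equilibrium is stable. If $b<1/L$, the equilibrium is unique and $C^1$ in $(\theta,x)$. If $1/L\le b<1/L_\infty$, fixed-point iteration converges to a stable equilibrium unless it starts at an unstable one.
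\end{lemma}

\begin{proof}
Choose $b_+\in(0,1/L_\infty)$ with $b\le b_+$ on $K$, and $\ell>L_\infty$ with $\ell b_+<1$. The difference $\sigma(\omega)-\sigma(0)$ has the sign of $\omega$, and its absolute value is at most $\ell\abs{\omega}+C_0$ for some $C_0$. Hence
\[
\sgn(\omega)\,\phi_b(\omega)\ge(1-\ell b_+)\abs{\omega}-b_+C_0-\abs{b\,\sigma(0)},
\]
which proves \eqref{eq:coercive}. Thus $\phi_b(\omega)\to\pm\infty$ as $\omega\to\pm\infty$, and existence and the growth bound follow. To the left of the least solution of $\phi_b(\omega)=s$ we have $\phi_b<s$, so $\phi_b'\ge0$ at that solution. It is nondecreasing in $s$, hence measurable.

If $b<1/L$, then $\phi_b'\ge\min\{1,1-bL\}>0$, and the implicit function theorem applies. If $1/L\le b<1/L_\infty$, the map $g(y)=\sigma(s+by)$ is strictly increasing and $g(y)/y<1$ for large $\abs{y}$. Its iterates from a point that is not fixed are therefore strictly monotone and bounded. They approach their limit without reaching it, which forces $g'\le1$ there.
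\end{proof}

On compact subsets of $\{b<1/L\}$, the weight $a_\theta$ is uniformly bounded. Hence this region contains no singular points, and dominated convergence shows that $R$ is $C^1$ on it with $\nabla R=G$.

The next lemma and its proof are from \citet[Appendix C]{dr2025}. We include the argument because we allow $\xi_2\le-1/L$.

\begin{lemma}\label{lem:gram}
There are $\alpha,\rho>0$ with $\E[z_\xi(X)z_\xi(X)^\top\ind_{\norm{X}\le\alpha}]\succeq\rho I_{d+1}$.
\end{lemma}

\begin{proof}
Let $B(0,\alpha)$ contain a ball on which the density is positive. If the matrix is singular, then by continuity $y_\xi(x)=u^\top x$ on that ball for some $u$. Thus $\sigma(h^\top x)=u^\top x$ there, with $h=\xi_1+\xi_2u$. If $h\ne0$, then $\sigma$ is affine on an interval. If $h=0$, then $u^\top x$ is constant on the ball, so $u=0$, $\sigma(0)=0$ and $\xi_1=0$. Both cases are excluded.
\end{proof}

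\subsection{Alignment at an arbitrary equilibrium}

We treat exact and approximate backward passes together. Fix a solver. A weight $a_\theta(x)\in(0,\infty]$, measurable in $x$, is \emph{admissible} if for every compact $K\subset\mc D$ there is $\beta>0$ such that
\[
a_\theta(x)\ge\beta\,\sigma'(\omega_\theta(x)),\qquad\theta\in K,\ x\in\R^d.
\]
We define $G$, $\Lambda$, $\mc S$ and gradient flows from such a weight as in Section~\ref{sec:background}. For a stable solver, the exact weight in \eqref{eq:G} is admissible with $\beta=1/(1+L\max_K\abs{b})$. By Lemma~\ref{lem:equilibria}, both $\norm{G(\theta)}$ and $\E[a_\theta\norm{z_\theta}^2]$ are at most a constant times $\Lambda(\theta)$ on $K$.

\begin{lemma}\label{lem:align}
Let the weight be admissible and $K\subset\mc D$ be compact. There is $\lambda>0$ such that every $\theta\in K$ with $\Lambda(\theta)<\infty$ satisfies
\begin{equation}\label{eq:align}
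\inner{G(\theta),e}\ge\lambda\norm{e}^2.
\end{equation}
For such $\theta$,
\begin{equation}\label{eq:step}
0<\eta\le\frac{\mu}{2\,\E[a_\theta\norm{z_\theta}^2]}
\quad\Longrightarrow\quad
\norm{e-\eta G(\theta)}^2\le(1-\eta\lambda)\norm{e}^2.
\end{equation}
\end{lemma}

\begin{proof}
By the mean value theorem, $r=c\,(\omega_\theta-\omega_\xi)$, where $c\in(0,L]$ is a value of $\sigma'$ between $\omega_\theta$ and $\omega_\xi$. Expanding the definitions gives
\[
\omega_\theta-\omega_\xi=e^\top z_\theta+\xi_2r=e^\top z_\xi+br,
\]
and therefore
\begin{equation}\label{eq:secant}
e^\top z_\theta=(1/c-\xi_2)\,r,\qquad e^\top z_\xi=(1/c-b)\,r.
\end{equation}
These are the secant identities of \citet{dr2025}, written without dividing by $1-bc$, which may now vanish or be negative. The first gives $r\,e^\top z_\theta\ge\mu r^2$, which is \eqref{eq:key}. Hence
\begin{equation}\label{eq:dissipation}
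\inner{G(\theta),e}\ge2\mu\,\E[a_\theta r^2].
\end{equation}

Let $b_K=\max_K\abs{b}$. For $\theta\in K$ and $\norm{x}\le\alpha$, Lemma~\ref{lem:equilibria} places $\omega_\theta(x)$ and $\omega_\xi(x)$ in a compact interval that does not depend on the solver. Let $\gamma>0$ be the minimum of $\sigma'$ on it. For such $x$ we have $a_\theta\ge\beta\gamma$, and the second identity in \eqref{eq:secant} gives $\abs{e^\top z_\xi}\le(1/\gamma+b_K)\abs{r}$. Restricting \eqref{eq:dissipation} to $\norm{X}\le\alpha$ and applying Lemma~\ref{lem:gram} proves \eqref{eq:align} with
\[
\lambda=\frac{2\mu\beta\gamma\rho}{(1/\gamma+b_K)^2}.
\]
By Cauchy--Schwarz and \eqref{eq:dissipation},
\[
\norm{G(\theta)}^2\le4\,\E[a_\theta r^2]\,\E[a_\theta\norm{z_\theta}^2]
\le\frac2\mu\,\E[a_\theta\norm{z_\theta}^2]\,\inner{G(\theta),e}.
\]
For $\eta$ as in \eqref{eq:step}, it follows that $\norm{e-\eta G}^2\le\norm{e}^2-\eta\inner{G,e}\le(1-\eta\lambda)\norm{e}^2$.
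\end{proof}

\subsection{The singular set}

Suppose Assumption~\ref{as:reg} holds. For a unit vector $u$, the measure $I\mapsto\E[(1+\norm{X}^2)\ind_{u^\top X\in I}]$ has a density $q_u$, obtained by integrating $(1+\norm{x}^2)\pi(x)$ over the hyperplanes $\{u^\top x=t\}$. The integrand is at most $C_\pi(1+\norm{x})^{-d-\nu}$ and the hyperplanes have dimension $d-1$. There is therefore a constant $\kappa$ with
\begin{equation}\label{eq:marginal}
q_u(t)\le\kappa\,(1+\abs{t})^{-1-\nu}\qquad\text{for all unit vectors }u\text{ and all }t.
\end{equation}

\begin{lemma}\label{lem:area}
Suppose Assumption~\ref{as:reg} holds, the solver is stable, and $a_\theta$ is the exact weight in \eqref{eq:G}. For $\theta\in\mc D$ with $w\ne0$ and every Borel set $I\subseteq\R$,
\begin{equation}\label{eq:area}
\E\bigl[a_\theta(X)(1+\norm{X}^2)\ind_{w^\top X\in I}\bigr]
\le\int_{\phi_b^{-1}(I)}\frac{\kappa\,\norm{w}^\nu\,\sigma'(\omega)}{(\norm{w}+\abs{\phi_b(\omega)})^{1+\nu}}\,d\omega.
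\end{equation}
Moreover, $\mc S\subseteq\mc T$, and $\mc T$ meets each compact subset of $\mc D$ in a finite set.
\end{lemma}

\begin{proof}
The critical values of the $C^1$ function $\phi_b$ form a null set by Sard's theorem, and $w^\top X$ has a density. Almost surely, then, $\phi_b'(\omega_\theta(X))>0$, and so $a_\theta(X)\le N(w^\top X)$, where
\[
N(s)=\sum_{\omega:\ \phi_b(\omega)=s,\ \phi_b'(\omega)>0}\frac{\sigma'(\omega)}{\phi_b'(\omega)}.
\]
The set $\{\phi_b'>0\}$ is a countable disjoint union of open intervals, and $\phi_b$ maps each diffeomorphically onto its image. Changing variables on each interval and summing gives
\[
\int N(s)f(s)\,ds=\int_{\{\phi_b'>0\}}\sigma'(\omega)\,f(\phi_b(\omega))\,d\omega
\]
for every Borel $f\ge0$. By \eqref{eq:marginal}, the law of $w^\top X$ weighted by $1+\norm{X}^2$ has density at most $\kappa\norm{w}^\nu(\norm{w}+\abs{s})^{-1-\nu}$. Taking $f$ to be this bound times $\ind_I$ proves \eqref{eq:area}.

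Take $I=\{\abs{s}\ge\delta\}$ with $\delta\ge0$, and let $\theta$ range over a compact subset of $\mc D$ on which $\norm{w}+\delta\ge c_0>0$. On the domain of integration, \eqref{eq:coercive} gives
\[
\norm{w}+\abs{\phi_b(\omega)}\ge\max\{c_0,\ \abs{\omega}/C-C\}.
\]
Since $\sigma'\le L$ and $\nu>0$, the right side of \eqref{eq:area} is bounded uniformly. With $\delta=0$, this shows that no point with $w\ne0$ is singular.

Now let $(0,b_0)\in\mc D\setminus\mc T$. By the definition of $\mc T$, the functions $\phi_{b_0}$ and $\phi_{b_0}'$ have no common zero. By \eqref{eq:coercive} and compactness, there is $\delta>0$ such that $\abs{\phi_b'(\omega)}\ge\delta$ whenever $\abs{b-b_0}\le\delta$ and $\abs{\phi_b(\omega)}\le\delta$. For $\theta$ near $(0,b_0)$, we thus have $a_\theta\le L/\delta$ on $\{\abs{w^\top X}<\delta\}$. The complementary event is empty if $w=0$, and otherwise its contribution to $\Lambda$ was just bounded. Hence $(0,b_0)\notin\mc S$.

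Finally, if $(0,b)\in\mc T$ arises from a solution $z$ of $z\sigma'(z)=\sigma(z)$, then $\phi_b(z)=0$. On a compact subset of $\mc D$, such $z$ are bounded by \eqref{eq:coercive}, so there are finitely many.
\end{proof}

\subsection{General gradient-flow convergence}

Let $G$ be locally bounded on an open set $U$. Its regularization $\mc G$ is upper semicontinuous with nonempty compact convex values, and we use two standard consequences \citep[\S7]{filippov1988}; see also \citet[Chapters 1 and 2]{aubin1984}.
\begin{enumerate}
\item[(K1)] From every point of $U$, the inclusion \eqref{eq:flow} has a Lipschitz solution for a positive time.
\item[(K2)] If solutions, or Euler polygons of $-G$ with step sizes tending to zero, converge uniformly on a compact time interval to a curve in $U$, then that curve is a solution.
\end{enumerate}

\begin{theorem}\label{thm:flowgeneral}
Let the weight be admissible, and let $K$ be the closed ball with center $\xi$ and radius $\norm{\theta(0)-\xi}$. Suppose $K\subset\mc D$, the set $F=\mc S\cap K$ is finite, and $\xi\notin F$. Then a gradient flow exists on $[0,\infty)$, and there is $\lambda>0$ such that every gradient flow satisfies $\norm{\theta(t)-\xi}\le e^{-\lambda t}\norm{\theta(0)-\xi}$.
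\end{theorem}

\begin{proof}
\emph{Decay.} Let $K'\subset\mc D$ be a slightly larger concentric closed ball, and take $\lambda$ from Lemma~\ref{lem:align} for $K'$. At a nonsingular interior point $\theta$ of $K'$, the field $G$ is locally bounded, so \eqref{eq:align} passes to limits and convex combinations. Thus $\inner{g,\theta-\xi}\ge\lambda\norm{\theta-\xi}^2$ for all $g\in\mc G(\theta)$. While a gradient flow is in the interior of $K'$, the function $\exp(2\lambda t)\norm{\theta(t)-\xi}^2$ is continuous, and it is nonincreasing between the finitely many singular times. Every flow started in $K$ therefore stays in $K$ and satisfies the stated bound.

\emph{A modulus of continuity.} For $\varepsilon>0$, the set $K_\varepsilon=\{\theta\in K:\dist(\theta,F)\ge\varepsilon\}$ is compact and nonsingular. Let $V(\varepsilon)\in[1,\infty)$ bound $\mc G$ on it. Suppose distinct points of $F$ are more than $5\varepsilon$ apart. In time $\varepsilon/V(\varepsilon)$, a solution in $K\setminus F$ travels a length of at most $\varepsilon$ outside the $\varepsilon$-balls around $F$. It therefore meets at most one of these balls, and
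\begin{equation}\label{eq:modulus}
\norm{\theta(t)-\theta(s)}\le3\varepsilon\qquad\text{whenever }\abs{t-s}\le\varepsilon/V(\varepsilon).
\end{equation}
In particular, a solution in $K\setminus F$ defined on a bounded interval $[0,T)$ has a limit at $T$. By (K1), it can be continued unless that limit is in $F$.

\emph{Leaving a singular point.} Let $\theta^\circ\in F$. Choose nonsingular points tending to $\theta^\circ$ on the open segment from $\xi$ to $\theta^\circ$, and let $\vartheta_j$ be maximal solutions in $K\setminus F$ started at these points. The decay estimate gives
\begin{equation}\label{eq:leave}
\norm{\vartheta_j(t)-\xi}\le e^{-\lambda t}\norm{\vartheta_j(0)-\xi}<e^{-\lambda t}\norm{\theta^\circ-\xi}.
\end{equation}
Fix $\varepsilon$ as above and put $\tau=\varepsilon/V(\varepsilon)$. For large $j$, \eqref{eq:modulus} keeps $\vartheta_j$ within $4\varepsilon$ of $\theta^\circ$ up to time $\tau$, hence away from the other points of $F$. By \eqref{eq:leave}, it cannot tend to $\theta^\circ$ either, so it exists on $[0,\tau]$.

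The family $(\vartheta_j)$ is equicontinuous by \eqref{eq:modulus}. A subsequence converges uniformly to a continuous curve $\vartheta$ with $\vartheta(0)=\theta^\circ$. Passing to the limit in \eqref{eq:leave} shows that $\vartheta(t)\notin F$ for $0<t\le\tau$. By (K2), $\vartheta$ is a solution on every compact subinterval of $(0,\tau]$, so it is a gradient flow from $\theta^\circ$.

\emph{Global existence.} Follow a solution until it reaches $F$, restart it as above, and repeat. The distance to $\xi$ decreases strictly while it is positive, so each point of $F$ is visited at most once. After finitely many restarts, the flow is defined for all time.
\end{proof}

\subsection{General gradient-descent convergence}

\begin{theorem}\label{thm:gdgeneral}
In the setting of Theorem~\ref{thm:flowgeneral}, suppose that no gradient flow from $\theta(0)$ meets $F$. Then there is $\eta_0>0$ such that gradient descent is well-defined and satisfies \eqref{eq:gdrate} for $0<\eta\le\eta_0$.
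\end{theorem}

\begin{proof}
We keep the notation of the preceding proof. The function $\Lambda$ is bounded on each $K_\varepsilon$. By \eqref{eq:step}, there is $\eta(\varepsilon)\in(0,\min\{\varepsilon,1/\lambda\}]$ such that a step of size $\eta\le\eta(\varepsilon)$ from $K_\varepsilon$ has length at most $\varepsilon$ and multiplies $\norm{\theta-\xi}^2$ by at most $1-\eta\lambda$. It suffices to find one $\varepsilon$ for which the iterates remain in $K_\varepsilon$ for all $\eta\le\eta(\varepsilon)$. This is immediate if $F$ is empty.

Suppose there is no such $\varepsilon$. Since $\theta(0)\notin F$, there are $\varepsilon_j\to0$ and $\eta_j\le\eta(\varepsilon_j)$ for which the iterates start in $K_{\varepsilon_j}$ and first leave it at some step $n_j$. All steps up to that one contract the distance to $\xi$. The exit point therefore lies in $K$, within $\varepsilon_j$ of $F$, and for large $j$
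\[
\bigl(\dist(\xi,F)-\varepsilon_j\bigr)^2\le\exp(-\lambda\eta_jn_j)\,\norm{\theta(0)-\xi}^2.
\]
Hence the times $T_j=\eta_jn_j$ are bounded, and we may assume $T_j\to T$.

Let $\vartheta_j$ be the Euler polygon through these iterates, held constant after $T_j$. Fix a small $\varepsilon>0$ and take $j$ with $\varepsilon_j\le\varepsilon/2$. If $\vartheta_j(t)\in K_\varepsilon$, the preceding vertex is in $K_{\varepsilon/2}$, so the speed is at most $V(\varepsilon/2)$. The argument for \eqref{eq:modulus} shows that $(\vartheta_j)$ is equicontinuous. A subsequence converges uniformly on $[0,T+1]$ to a curve $\vartheta$ in $K$ with $\vartheta(0)=\theta(0)$ and $\vartheta(T)\in F$. By (K2), $\vartheta$ is a solution until it first meets $F$. It is thus a gradient flow from $\theta(0)$ that meets $F$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:flow}, \ref{thm:gd} and~\ref{thm:neumann}}\label{app:mainproofs}

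In each case, the hypothesis on $\theta(0)$ says that the ball $K$ of Theorem~\ref{thm:flowgeneral} lies in $\mc D$.

\begin{proof}[Proof of Theorems~\ref{thm:flow} and~\ref{thm:gd}]
The exact weight is admissible, with $\beta$ independent of the solver. The region $\{b<1/L\}$ has no singular points. Hence $\xi\notin F$, and $F$ is empty if $\norm{\theta(0)-\xi}<1/L-\xi_2$. In general, Lemma~\ref{lem:area} shows that $F$ is a finite subset of $\mc T$. Theorems~\ref{thm:flowgeneral} and~\ref{thm:gdgeneral} now apply. If $\norm{\theta(0)-\xi}<\dist(\xi,\mc T)$, then $K$ misses $\mc T$, and so does every flow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neumann}]
On a compact subset of $\mc D$, the values $b\,\sigma'(\omega_\theta(x))$ lie in a compact interval. There $p$ is bounded above and below by positive constants. The weight $\sigma'(\omega_\theta)\,p(b\,\sigma'(\omega_\theta))$ is therefore admissible and locally uniformly bounded. Thus $\mc S=\emptyset$, and Theorems~\ref{thm:flowgeneral} and~\ref{thm:gdgeneral} apply.

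Since $(1-q)p_m(q)=1-q^m$, the polynomial $p_m$ is positive on $\R$ for odd $m$ and on $(-1,\infty)$ for even $m$. In the even case, the extra hypothesis gives $q_0\in(0,1)$ with $b\,\sigma'\ge-q_0$ on a neighborhood of $K$. We apply the result to the positive function $p(q)=p_m(\max\{q,-q_0\})$. Its update agrees with $G_{p_m}$ on that neighborhood, and its trajectories stay in $K$.
\end{proof}

\section{Proofs for particular activations and for vector states}\label{app:specific}

\subsection{Proof of Corollary~\ref{cor:sigmoid}}\label{app:sigmoid}

\begin{proof}
Here $L=1/4$ and $\mc D=\R^{d+1}$. Let $s=w^\top x$. At any equilibrium, $b\,\sigma(\omega)=\omega-s$. Since $\sigma'=\sigma(1-\sigma)$, we obtain for $\abs{s}\le1$
\[
b\,\sigma'(\omega)=\frac{\omega-s}{1+\exp\omega}\le\frac{1+\omega}{1+\exp\omega}\le\frac34.
\]
The last step uses $\exp\omega\ge1+\omega$ for $\omega\le2$ and $\exp\omega\ge2\omega$ for $\omega\ge2$. Hence $a_\theta\le1$ on $\{\abs{w^\top X}\le1\}$, for all $\theta$.

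For $w\ne0$ and $I=\{\abs{s}>1\}$, the integrand in \eqref{eq:area} is at most $\kappa\sigma'(\omega)$, whose integral over $\R$ is $\kappa$. Since $\abs{y_\theta}\le1$,
\[
\E[a_\theta\norm{z_\theta}^2]\le\Lambda(\theta)\le1+\E\norm{X}^2+\kappa,\qquad\theta\in\R^{d+1}.
\]
Now apply \eqref{eq:step} inductively on the closed ball of radius $\norm{\theta(0)-\xi}$ around $\xi$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tanh}}\label{app:tanh}

For $\sigma=\tanh$, the equilibria at $s=w^\top x$ are the solutions of
\begin{equation}\label{eq:psi}
\psi_b(y)\coloneqq\artanh y-by=s,
\end{equation}
and the exact weight is $1/\psi_b'(y)$. The function $\psi_b$ is odd and strictly convex on $[0,1)$. For $s>0$ it therefore has exactly one positive solution, and $\psi_b'>0$ there. Put $h=\psi_1$, which is strictly increasing. Every equilibrium satisfies
\begin{equation}\label{eq:small}
\abs{h(y)}\le\abs{s}+\abs{1-b}.
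\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:tanh}]
The equation $z\sigma'(z)=\sigma(z)$ reads $2z=\sinh2z$, so $\mc T=\{\theta^\circ\}$ with $\theta^\circ=(0,1)$. The first case is then immediate from Theorem~\ref{thm:gd}.

For the second, write $G=(G_w,G_b)$, $v=\xi_1/\norm{\xi_1}$ and $y_\xi(x)=f(v^\top x)$, where $f$ is odd and strictly increasing. For $w\ne0$, put $\hat w=w/\norm{w}$ and $U=\hat w^\top X$. By the sign condition, $y_\theta(X)$ is almost surely an odd function of $U$, and $a_\theta(X)=A(\norm{w}\abs{U})$ for a nonincreasing function $A$ that depends on $b$.

\emph{Step 1: if $v^\top w<0$, then $v^\top G_w\le0$ and $G_b\ge0$.} The reflection $X'=X-2U\hat w$ preserves the law of $X$ and the weight $a_\theta$, and it changes the sign of $y_\theta$. For $g=f$ or $g$ the identity,
\[
\E[a_\theta\,y_\theta\,g(v^\top X)]=\tfrac12\,\E\bigl[a_\theta\,y_\theta\,\bigl(g(v^\top X)-g(v^\top X')\bigr)\bigr]\le0,
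\]
because $v^\top X-v^\top X'=2U\,v^\top\hat w$ has the opposite sign to $y_\theta$. The claim follows from
\[
\tfrac12v^\top G_w=\E[a_\theta y_\theta\,v^\top X]-\E[a_\theta f(v^\top X)\,v^\top X],
\qquad
\tfrac12G_b=\E[a_\theta y_\theta^2]-\E[a_\theta y_\theta f(v^\top X)].
\]

\emph{Step 2: $v^\top G_w\le-c_1<0$ on a punctured neighborhood of $\theta^\circ$.} Let
\[
c_1=\E[f(v^\top X)\,v^\top X\,\ind_{\norm{X}\le\alpha}]>0,
\]
with $\alpha$ as in Lemma~\ref{lem:gram}. We first show that $sA(s)$ is nondecreasing on $(0,s_0]$ for $\abs{1-b}\le s_0$, if $s_0$ is small. In terms of the positive solution $y$ of \eqref{eq:psi}, which increases with $s$, we have $sA(s)=\psi_b(y)/\psi_b'(y)$. Using $h'=y^2/(1-y^2)$, we compute
\[
(\psi_b')^2-\psi_b\psi_b''=(1-b)^2+\Bigl(1-2(1-b)-\frac{2h(y)}{y^3}\Bigr)h'(y)^2.
\]
Since $2h(y)/y^3\to2/3$ as $y\to0$, this is positive when $y$ and $\abs{1-b}$ are small. By \eqref{eq:small}, the monotonicity follows.

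For $\theta$ near $\theta^\circ$ with $w\ne0$, the monotonicity of $A(s)$ and of $sA(s)$ gives
\[
A(\norm{w}\abs{U})\,\abs{U}\le A(\alpha\norm{w})\max\{\alpha,\abs{U}\},
\qquad
\E[a_\theta f(v^\top X)\,v^\top X]\ge c_1A(\alpha\norm{w}).
\]
Spherical symmetry gives $\E[v^\top X\mid U]=(v^\top\hat w)U$, and hence
\[
-\tfrac12v^\top G_w\ge A(\alpha\norm{w})\Bigl(c_1-\E\bigl[\abs{y_\theta}(\alpha+\norm{X})\bigr]\Bigr).
\]
As $\theta\to\theta^\circ$, \eqref{eq:small} and dominated convergence show that the last expectation tends to zero, while $A(\alpha\norm{w})\to\infty$. If $w=0$ and $b\ne1$, all stable equilibria have the same absolute value $y_0$ and the same finite weight $a_0$. Then $-\frac12v^\top G_w\ge a_0(c_1-y_0\E\norm{X})$, with $y_0\to0$ and $a_0\to\infty$ as $b\to1$. This proves Step 2.

\emph{Step 3.} The inequalities in Steps 1 and 2 hold on open sets, so they also hold for $\mc G$. The initialization is not $\theta^\circ$. Suppose a flow first reaches $\theta^\circ$ at a time $T>0$, and put $u(t)=v^\top w(t)$. By Step 2 and $u(T)=0$, the function $u$ is negative just before $T$. By Step 1, it is nondecreasing wherever it is negative, so $u<0$ on all of $[0,T)$. Step 1 then shows that $b$ is nonincreasing on $[0,T)$. Thus $u(0)<0$ and $b(0)\ge1$, contrary to the hypothesis. Theorem~\ref{thm:gd} applies.
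\end{proof}

\subsection{Proof of Theorem~\ref{thm:softplus}}\label{app:softplus}

\begin{proof}
Here $L_\infty=L$, so $\mc D=\{b<1/L\}$ and $G=\nabla R$ is continuous on $\mc D$. Let $\theta^j\in\mc D$ tend to a point $(w,1/L)$, and let $w^\top x\ge0$. A finite limit point $y$ of $y_{\theta^j}(x)$ would satisfy
\[
y=\sigma(w^\top x+y/L)>L\,w^\top x+y\ge y.
\]
So $\abs{y_{\theta^j}(x)}\to\infty$ on an event of positive probability, and Fatou's lemma gives $R(\theta^j)\to\infty$. With $R_0=R(\theta(0))$, it follows that
\[
K=\{\theta\in\mc D:\norm{\theta-\xi}\le\norm{\theta(0)-\xi},\ R(\theta)\le R_0+2\}
\]
is a compact subset of $\mc D$. Along gradient flow, $R$ is nonincreasing, and so is $\norm{\theta-\xi}$ by \eqref{eq:dissipation}. The flow stays in $K$, exists for all time by Peano's theorem, and converges at the stated rate by \eqref{eq:align}.

For gradient descent, note that the compact set $K\cap\{R\ge R_0+1\}$ omits $\xi$. By \eqref{eq:align}, there is $g_0>0$ with $\norm{G}\ge g_0$ on it. Both $R$ and $G$ are uniformly continuous on a compact neighborhood of $K$ in $\mc D$. Choose $\eta_0$ so small that every step of size $\eta\le\eta_0$ from $K$ satisfies the condition in \eqref{eq:step}, stays in this neighborhood, and changes $R$ by at most $1$ and $G$ by at most $g_0/2$ along the whole segment.

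Let $\theta\in K$ and $\theta^+=\theta-\eta G(\theta)$. If $R(\theta)\le R_0+1$, then $R(\theta^+)\le R_0+2$. Otherwise, integrating $\nabla R$ along the segment gives
\[
R(\theta^+)\le R(\theta)-\eta\norm{G(\theta)}\bigl(\norm{G(\theta)}-g_0/2\bigr)\le R(\theta).
\]
In both cases \eqref{eq:step} shows that $\theta^+\in K$, and induction proves \eqref{eq:gdrate}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cross}}\label{app:cross}

\begin{proof}
Let $f_M(x)=\tanh(Mx)$ and $f_\infty=\sgn$. Let $W^M=(W^M_w,W^M_b)$ be the field $-G$ for the target function $f_M$. On $\{b<1\}$, these fields are locally Lipschitz, and $W^M\to W^\infty$ locally uniformly by dominated convergence. For $w>0$ and $b\le1$, substitute $x=x(y)=\psi_b(y)/w$, so that $a_\theta\,dx=dy/w$. With $\pi$ the Gaussian density, symmetry gives
\begin{equation}\label{eq:W}
W^M(w,b)=\frac4w\int_0^1\bigl(f_M(x(y))-y\bigr)\begin{pmatrix}x(y)\\y\end{pmatrix}\pi(x(y))\,dy.
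\end{equation}

\emph{The limiting flow reaches $b=1$.} Consider the maximal solution of $\theta'=W^\infty(\theta)$ in $\{b<1\}$ from the origin. Since $W^\infty(0)=(2\E\abs{X},0)$, it enters $\{w>0\}$. There both coordinates of \eqref{eq:W} are positive, so $w$ and $b$ increase. The ratio $ww'/b'$ is the mean of the increasing function $\artanh(y)/y-b$ under the density proportional to $y(1-y)\pi(x(y))$. The factor $\pi(x(y))$ is decreasing in $y$, so by Chebyshev's integral inequality, removing it can only increase the mean. Thus
\[
\frac{ww'}{b'}\le6\int_0^1(1-y)\artanh y\,dy-b=6\log2-3-b\le2.
\]
Hence $w^2\le4b\le4$, and the solution converges to a point $(w_*,b_*)$ with $w_*>0$. If $b_*<1$, this point would be a zero of $W^\infty$, which is impossible. So $b_*=1$.

\emph{Continuity at the crossing point.} We claim that $W^M(\theta)\to W^\infty(w_*,1)$ as $\theta\to(w_*,1)$ and $M\to\infty$. For $b\le1$, this follows from bounded convergence in \eqref{eq:W}. For $b>1$, split the inputs according to whether $\abs{wx}\le b-1$. By \eqref{eq:area} and \eqref{eq:small}, the inputs with $\abs{wx}\le b-1$ contribute at most a constant times the length of $\{y:\abs{h(y)}\le2(b-1)\}$, which tends to zero. The other inputs have a unique equilibrium, because $\psi_b(y)\le b-1$ for $y\le0$. They contribute the integral \eqref{eq:W} restricted to $\{y:\psi_b(y)>b-1\}$, and bounded convergence applies again.

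\emph{Finite $M$.} By the claim, there are a ball $B_*$ around $(w_*,1)$ and constants $c,C>0$ such that $W^M_b\ge c$ and $\norm{W^M}\le C$ on $B_*$ for all large $M$. Any flow that comes close enough to the center, at a distance depending only on $B_*$, $c$ and $C$, enters $\{b>1\}$ before it leaves $B_*$. The limiting flow comes arbitrarily close at finite times, while still in $\{b<1\}$. By continuous dependence on the vector field, the flow for large $M$ comes close enough as well. It then converges to $\xi$ by Theorem~\ref{thm:flow}.

Small-step gradient descent converges by the first case of Corollary~\ref{cor:tanh}, and it stays in a compact ball without singular points. If it remained in $\{b\le1\}$ for a sequence of step sizes tending to zero, Arzel\`a--Ascoli and (K2) would produce a flow on $[0,\infty)$ that does the same. This has been excluded. Finally, for $b>1$ we have $\psi_b'(0)<0$, so \eqref{eq:psi} has three solutions for all small $\abs{s}$.
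\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
The activation is analytic and not affine, with $1/2\le\sigma'<1$ and $L_\infty=1$. Both assumptions therefore hold with $L=1$. The equilibrium equation and the exact weight are
\[
\arsinh y+(1-b)\,y=wx,\qquad a_\theta=\frac1{(1+y^2)^{-1/2}+1-b}.
\]
For $b\le1$ the solution is unique and continuous in $\theta$, with $\abs{y}\le\sinh\abs{wx}$ and $a_\theta\le\cosh(wx)$. By dominated convergence, $G$ extends continuously to $\{b\le1\}$. It is locally Lipschitz on $\{b<1\}$, since $\sigma''$ is bounded and $X$ has all moments. As $w\downarrow0$,
\[
-G_b(w,1)=2\,\E\bigl[(y_\xi(X)-\sinh wX)\sinh(wX)\cosh(wX)\bigr]=2w\,\E[Xy_\xi(X)]+O(w^2).
\]
Since $\E[Xy_\xi(X)]>0$, we can fix $w_0\in(0,\varepsilon)$ with $-G_b(w_0,1)>0$. Note that $\norm{(w_0,1)-\xi}<1+\varepsilon$.

Extend $G$ continuously to the plane by setting $G(w,b)=G(w,1)$ for $b>1$. Peano's theorem gives a solution of $\theta'=-G(\theta)$ through $(w_0,1)$ on a two-sided time interval. Shortly before passing through that point, it lies in $\mc D\cap B(\xi,1+\varepsilon)$. Take $\theta(0)$ on this part of the curve. By uniqueness in $\mc D$, gradient flow follows the curve and reaches $(w_0,1)$ transversally in finite time.

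For $b>1$, stability requires $(1+y^2)^{-1/2}\ge b-1$. This bounds $y$, and hence $wx$. If $w\ne0$, inputs with large $\abs{x}$ have no stable equilibrium.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vector}}\label{app:vector}

\begin{proof}
Put $\Delta=\Gamma-\Xi$, $r=y_\Gamma-y_\Xi$ and $\omega_\Gamma=\Gamma z_\Gamma$. As in the scalar case,
\begin{equation}\label{eq:vecsecant}
\omega_\Gamma-\omega_\Xi=\Delta z_\Gamma+\Xi_2r=\Delta z_\Xi+\Gamma_2r.
\end{equation}
Since $\sigma$ is increasing and $L$-Lipschitz, $r^\top(\omega_\Gamma-\omega_\Xi)\ge\norm{r}^2/L$. The first identity then gives $r^\top\Delta z_\Gamma\ge\mu\norm{r}^2$. Applying this with $\Delta=0$ to two equilibria of the target proves uniqueness.

Let $H=\E[rz_\Gamma^\top]$, $R=\E\norm{r}^2$ and $S=\E\norm{X}^2+k\norm{\sigma}_\infty^2$. Then $\inner{H,\Delta}_F\ge\mu R$, and $\norm{H}_F^2\le SR$ by Cauchy--Schwarz. For $\eta\le\mu/S$,
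\[
\norm{\Delta-\eta H}_F^2\le\norm{\Delta}_F^2-\eta\mu R.
\]
The iterates thus stay in the closed ball of radius $\norm{\Gamma(0)-\Xi}_F$ around $\Xi$. Let $b_K$ bound the operator norm of $\Gamma_2$ on this ball. Choose $\alpha,\rho>0$ with $\E[z_\Xi z_\Xi^\top\ind_{\norm{X}\le\alpha}]\succeq\rho I_{d+k}$. For $\norm{x}\le\alpha$, all coordinates of $\omega_\Gamma$ and $\omega_\Xi$ lie in a fixed compact interval, on which $\sigma'\ge\gamma>0$. For such $x$, the second identity in \eqref{eq:vecsecant} gives $\norm{\Delta z_\Xi}\le(1/\gamma+b_K)\norm{r}$. Hence
\[
\rho\,\norm{\Delta}_F^2\le(1/\gamma+b_K)^2R,
\]
and the claim holds with $\lambda=\mu\rho/(1/\gamma+b_K)^2$.
\end{proof}

\end{document}
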